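# Aligned Marginals and the Ordering of Bethe Bounds in Attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (BP) may have many fixed points, each with its own Bethe approximation. For attractive binary pairwise models, Sudderth, Wainwright, and Willsky showed that every loop correction is non–negative at fixed points whose marginals are *aligned*, meaning at most ½ at each branch node of the graph. We ask which fixed points these are. For attractive couplings of any strength and fields of any signs, we prove that at most one of them is stable, that it gives the best bound among them, and that BP finds it from a fixed initialization. More generally, of two ordered fixed points, one that is more confident at every branch node has the larger Bethe value. Two runs of BP therefore bound the global Bethe optimum from both sides, which extends Koehler's optimality theorem to fields of mixed sign. For exact models, aligned marginals rule out phase transitions on infinite trees and on random graph covers.

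## 1 Introduction

Variational methods replace the partition function of a graphical model by the value of an optimization problem. The problem underlying loopy BP is not convex [16]. One must therefore ask which of its stationary points BP reaches, and whether a better one exists.

For attractive binary models, this is a choice among lower bounds. Sudderth, Wainwright, and Willsky [11] used the loop series of Chertkov and Chernyak [1] to prove the Bethe lower bound at fixed points whose marginals all lean the same way. Ruozzi [10] later proved it at every fixed point. Neither result compares the bounds from different fixed points, and the class singled out in [11] does not appear to have been characterized.

Existing results on the set of fixed points mostly assume a contraction condition [8], a restricted graph topology [14], or *fields* of a common sign. The last case is that of the Lee–Yang theorem [7] and the Griffiths–Hurst–Sherman (GHS) inequality [4]. There, Dembo and Montanari [2] established the Bethe formula on locally tree–like graphs. Koehler [5] proved that on every graph, BP converges from an extreme initialization to the global Bethe optimum. These arguments use the concavity of the BP update when all messages share a sign. Local observations usually produce fields of both signs, and the messages can then have both signs even if the marginals are aligned.

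Our first contribution is to show that the main qualitative conclusions of this theory need only a hypothesis on marginals. We obtain an ordering of Bethe bounds (Thm. 1), a certificate of global optimality that includes Koehler's setting (Thm. 2), and uniqueness of the stable aligned fixed point (Thm. 3). Theorems 4 and 5 give consequences for exact marginals and partition functions.

Our second contribution is the method, which uses the reparameterization view of BP [13] to move all nonlinearity from edges to nodes. Sec. 3 shows that both the BP update and the ratio of two Bethe values measure the failure of a scalar function to be additive. Sec. 4 determines the sign of this defect from the marginals, and closes with examples that show the limits of the results.

## 2 Attractive Markov Random Fields

Let $G=(V,E)$ be a graph, and let $\Gamma(s)$ be the set of neighbors of $s$. Writing $z_s=2x_s-1$, a strictly positive attractive pairwise model on $\{0,1\}^V$ takes the form

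$$p(x)=\frac{\psi(x)}{Z},\qquad \psi(x)=\exp\Big(\sum_{s\in V}\theta_sz_s+\sum_{(s,t)\in E}\theta_{st}z_sz_t\Big),\qquad \theta_{st}>0. \tag{1}$$

The fields $\theta_s\in\mathbb R$ are arbitrary. Inequalities between vectors are coordinatewise.

### 2.1 Belief Propagation and Bethe Values

We represent the message from $t$ to $s$ as $\exp(u_{ts}z_s)$. Parallel BP iterates the map

$$T(u)_{sr}=f_{sr}\Big(\theta_s+\sum_{t\in\Gamma(s)\setminus r}u_{ts}\Big),\qquad f_{sr}(y)=\operatorname{artanh}(\tanh\theta_{sr}\tanh y). \tag{2}$$

Each $f_{sr}$ is odd, with $0<f_{sr}'\le\tanh\theta_{sr}$ and $|f_{sr}|<\theta_{sr}$. At a fixed point, set $h_s=\theta_s+\sum_{t}u_{ts}$. The pseudo–marginals are

$$\tau_s(x_s)=\frac{e^{h_sz_s}}{2\cosh h_s},\qquad \tau_{st}(x_s,x_t)=\frac{e^{\theta_{st}z_sz_t+(h_s-u_{ts})z_s+(h_t-u_{st})z_t}}{Z_{st}}. \tag{3}$$

We abbreviate $\tau_s=\tau_s(1)=\frac12(1+\tanh h_s)$ and $v_s=\tau_s(1-\tau_s)$. The magnitude $|h_s|$ measures the confidence of node $s$. As in [11, 13],

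$$\psi(x)=Z_\beta(\tau)\prod_s\tau_s(x_s)\prod_{(s,t)}\frac{\tau_{st}(x_s,x_t)}{\tau_s(x_s)\tau_t(x_t)}, \tag{4}$$

$$\frac{\tau_{st}(x_s,x_t)}{\tau_s(x_s)\tau_t(x_t)}=1+\beta_{st}(x_s-\tau_s)(x_t-\tau_t),\qquad \beta_{st}=\frac{\operatorname{Cov}_\tau(X_s,X_t)}{v_sv_t}>0. \tag{5}$$

Here $Z_\beta(\tau)$ is the Bethe approximation, and $Z/Z_\beta(\tau)$ is the sum of the loop series. Substituting eq. (3) in eq. (4) gives

$$\log Z_\beta(\tau)=\sum_{(s,t)}\log Z_{st}-\sum_s(|\Gamma(s)|-1)\log(2\cosh h_s). \tag{6}$$

Let $Z_\beta^*$ be the maximum of the Bethe approximation over all locally consistent pseudo–marginals. For positive potentials, every maximizer is a BP fixed point [16]. For attractive ones, $Z_\beta^*\le Z$ [10].

The map $T$ is continuous, bounded, and order preserving. Started *from below*, at $u_{ts}=-\theta_{st}$, BP increases to the least fixed point $u^-$. Started *from above*, at $u_{ts}=\theta_{st}$, it decreases to the greatest fixed point $u^+$. Monotone iteration also gives

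$$T(w)\le w\ \Rightarrow\ u^-\le w,\qquad\qquad T(w)\ge w\ \Rightarrow\ w\le u^+. \tag{7}$$

### 2.2 Core Graphs and Aligned Fixed Points

A leaf sends the same message at every fixed point. Absorbing that message into its neighbor's field preserves the remaining pseudo–marginals, and rescales all Bethe values by one constant. We may thus pass to the core graph of [11] and treat its components separately. Trees have a single fixed point, as do cycles, on which $T$ is a contraction.

Except in Thm. 4, we therefore assume that $G$ is finite and connected, has minimum degree at least two, and has a non–empty set $V_3$ of *branch nodes*, those of degree at least three. Any directed edge can then be reached from any other by a non–backtracking walk [6].

A fixed point is **aligned** if $\tau_s\le\frac12$ for all $s\in V_3$. This is the hypothesis of [11, Thm. 1]. Exchanging the two labels gives a mirror image of each result below.

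If all $\theta_s\le0$, then $T(0)\le0$, so $\tau^-$ is aligned. The converse fails. Any positive, locally consistent, attractive table is a fixed point of the model that it defines through eq. (4) [13]. If the table has $\tau_s=\frac12$ at one node and marginals below $\frac12$ elsewhere, that model has $\theta_s>0$ (see the Appendix).

## 3 Reparameterization and Additivity Defects

### 3.1 Centered Message Updates

Given a fixed point $u$, define the increasing functions

$$A_s(y)=\frac{\tanh(h_s+y)-\tanh h_s}{2v_s}. \tag{8}$$

We describe any other message vector $u+\delta$ by its *centered coordinates* $a_{ts}=A_s(\delta_{ts})$.

**Proposition 1.** *Apply one BP update to $u+\delta$, using fields $\theta_s+\eta_s$. The result has centered coordinates*

$$a^{\rm new}_{sr}=\beta_{sr}v_s\,A_s\Big(\eta_s+\sum_{t\in\Gamma(s)\setminus r}\delta_{ts}\Big). \tag{9}$$

*Proof.* Tilting $\tau_s(x_s)$ by $e^{yz_s}$ moves its mean to $\tau_s+v_sA_s(y)$. Hence $e^{yz_s}$ is proportional to $1+A_s(y)(x_s-\tau_s)$. Let $y$ be the argument of $A_s$ in eq. (9). As a function of $x_r$, the new message divided by the fixed point message is proportional to $\mathbb E_\tau[e^{yz_s}\mid x_r]$. By eq. (5), this is proportional to

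$$\sum_{x_s}\tau_s(x_s)\big[1+\beta_{sr}(x_s-\tau_s)(x_r-\tau_r)\big]\big[1+A_s(y)(x_s-\tau_s)\big]=1+\beta_{sr}v_sA_s(y)(x_r-\tau_r).\qquad\square$$

Since $A_s'(0)=2$ at every node, the Jacobian of $T$ at $u$ is the matrix $B$ given by

$$(Ba)_{sr}=\beta_{sr}v_s\sum_{t\in\Gamma(s)\setminus r}a_{ts}. \tag{10}$$

This is a form of the weighted non–backtracking matrix of Watanabe and Fukumizu [15]. The product of its weights around a cycle is that cycle's term in the loop series. It is non–negative and irreducible, so its spectral radius $\rho(B)$ has positive left and right eigenvectors. We call $u$ **stable** if $\rho(B)\le1$, including the borderline case, and **unstable** otherwise.

For $\eta=0$, eqs. (9) and (10) differ only because $A_s$ is not additive. If $\tau_s\le\frac12$, then $A_s$ is strictly convex on $(-\infty,-h_s]$, which contains $0$, and $A_s(0)=0$. Consequently

$$A_s\Big(\sum_iy_i\Big)\ge\sum_iA_s(y_i)\qquad\text{if all }y_i\le0,\ \text{ or if all }y_i\ge0\text{ and }\sum_iy_i\le-h_s. \tag{11}$$

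Indeed, when $Y=\sum_iy_i\ne0$, convexity gives $A_s(y_i)\le(y_i/Y)A_s(Y)$. The inequality in eq. (11) is strict when at least two $y_i$ are non–zero.

### 3.2 Ratios of Bethe Values

Now consider two fixed points $u$ and $u'=u+\delta$. Let $K=\log\cosh$ and $D_s=h_s'-h_s=\sum_t\delta_{ts}$, and define

$$L_s(y)=\tfrac12\big[K(h_s+y)-K(h_s)+K(h_s')-K(h_s'-y)\big]. \tag{12}$$

**Proposition 2.** *The Bethe values of any two fixed points satisfy*

$$\log\frac{Z_\beta(\tau')}{Z_\beta(\tau)}=\sum_{s\in V}\Big[L_s(D_s)-\sum_{t\in\Gamma(s)}L_s(\delta_{ts})\Big]. \tag{13}$$

*Proof.* Regard $Z_{st}$ as a function of the cavity fields $b=h_s-u_{ts}$ and $c=h_t-u_{st}$. Summing first over $z_t$ shows that $\log Z_{st}$ equals $K(b+f_{st}(c))$ plus a function of $c$ alone. The symmetric statement holds with $b$ and $c$ exchanged.

Move from $(b,c)$ to $(b',c')$ one coordinate at a time, and average over the two orders. Recall that $f_{st}(c)=u_{ts}$ and $f_{st}(c')=u'_{ts}$. Changing $b$ first adds $K(h_s'-\delta_{ts})-K(h_s)$ to $\log Z_{st}$. Changing $b$ second adds $K(h_s')-K(h_s+\delta_{ts})$. Since $L_s(D_s)=K(h_s')-K(h_s)$, the average of these increments is $L_s(D_s)-L_s(\delta_{ts})$. Treating $c$ in the same way,

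$$\log Z'_{st}-\log Z_{st}=\big[L_s(D_s)-L_s(\delta_{ts})\big]+\big[L_t(D_t)-L_t(\delta_{st})\big].$$

Sum over edges. The node terms of eq. (6) cancel all but one copy of each $L_s(D_s)$. $\square$

## 4 Ordering and Uniqueness of Fixed Points

### 4.1 Comparison of Bethe Lower Bounds

For ordered fixed points, each term of eq. (13) has the sign of that node's gain in confidence.

**Theorem 1.** *Let $\tau$ and $\tau'$ be distinct fixed points with $\tau_s\le\tau_s'$ for all $s$. There are weights $\lambda_s\in(0,1)$, depending on the two fixed points, such that*

$$\log\frac{Z_\beta(\tau')}{Z_\beta(\tau)}=\frac12\sum_{s\in V_3}\lambda_s\big[(h_s')^2-h_s^2\big]. \tag{14}$$

*In particular, $Z_\beta(\tau)\ge Z_\beta(\tau')$ whenever $\tau_s+\tau_s'\le1$ at every branch node.*

*Proof.* We first show that the messages are ordered. Suppose that $\delta_{ts}<0$. The cavity field $h_t-u_{st}$ is then smaller at the primed fixed point, which has two consequences. First, $\delta_{rt}<0$ for some $r\in\Gamma(t)\setminus s$. Second, $\tau'(X_t=1\mid x_s)<\tau(X_t=1\mid x_s)$ for both values of $x_s$. Averaging the latter under $\tau_s'(x_s)$ gives

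$$\tau_t'-\tau_t<\big[\tau(X_t=1\mid X_s=1)-\tau(X_t=1\mid X_s=0)\big](\tau_s'-\tau_s)\le\tau_s'-\tau_s.$$

Repeating the argument with $\delta_{rt}$ produces an infinite walk along which $\tau'-\tau$ strictly decreases. This is impossible in a finite graph, so $\delta\ge0$. Some coordinate is positive, and by eq. (2) positivity spreads along non–backtracking walks. Thus every $\delta_{ts}>0$.

Fix a node $s$, and let $S=h_s+h_s'$. Differentiating eq. (12),

$$L_s'(y)=\frac{\tanh(h_s+y)+\tanh(h_s'-y)}2=k(y)\sinh S,\qquad k(y)=\frac1{\cosh S+\cosh(2y-D_s)}.$$

Split $[0,D_s]$ into consecutive intervals $I_t$ of lengths $\delta_{ts}$. The term of node $s$ in eq. (13) equals $C_s\sinh S$, where

$$C_s=\sum_{t\in\Gamma(s)}\Big(\int_{I_t}k-\int_0^{\delta_{ts}}k\Big).$$

The function $k$ is symmetric about $D_s/2$, and strictly decreases with distance from that point. Among subintervals of $[0,D_s]$ of a given length, its integral is therefore smallest exactly on those touching an endpoint.

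If $s$ has degree two, both intervals touch an endpoint, so $C_s=0$. If $s\in V_3$, some interval touches neither, so $0<C_s<D_s/(1+\cosh S)$. In that case put $\lambda_s=2(C_s/D_s)(\sinh S)/S$. Then

$$0<\lambda_s<\frac{\tanh(S/2)}{S/2}\le1,$$

where quotients are extended continuously to $S=0$. Since $D_sS=(h_s')^2-h_s^2$, eq. (14) follows. Finally, $\tau_s+\tau_s'\le1$ is equivalent to $S\le0$. $\square$

The nodes in eq. (14) are the same ones that determine the signs of the loop series in [11]. Because $\tau^-$ lies below every fixed point, we can compare it with the global optimum without locating that optimum.

**Theorem 2.** *For every model of the form (1),*

$$0\le\log Z_\beta^*-\log Z_\beta(\tau^-)\le\frac12\sum_{s\in V_3}\max\big\{0,\ (h_s^+)^2-(h_s^-)^2\big\}. \tag{15}$$

*BP started from below converges to a global Bethe optimum if either of the following holds:*

*(i) $\tau_s^-+\tau_s^+\le1$ at every branch node.*

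*(ii) $\tau_s^-+\tau_s^+\le1$ at every node with $\theta_s>0$.*

*Proof.* A maximizer is a fixed point, so it satisfies $h^-\le h\le h^+$. Hence $h_s^2\le\max\{(h_s^-)^2,(h_s^+)^2\}$, and Thm. 1 gives eq. (15). Under (i), the right–hand side vanishes. The Appendix shows that (ii) implies (i). $\square$

When no field is positive, condition (ii) is vacuous. We then recover the global optimality statement of [5], although not the iteration bound proved there.

### 4.2 The Stable Aligned Fixed Point

We can now identify the fixed points covered by [11, Thm. 1]. The proof follows the classical pattern in which monotonicity and concavity force uniqueness (compare [2, 5]), with eq. (11) in place of concavity.

**Theorem 3.** *Suppose that an aligned fixed point exists. Then:*

*(i) $\tau^-$ is aligned and stable.*

*(ii) Every other aligned fixed point is unstable, and has a strictly smaller Bethe value.*

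*(iii) BP converges to $u^-$ from any initialization that is below some aligned fixed point, strictly in every coordinate.*

*(iv) If $\tau^+$ is aligned, the fixed point is unique and BP converges from every initialization.*

*Proof.* Let $u$ be any unstable fixed point, and let $w>0$ be the right Perron vector of its Jacobian. For all small $\epsilon>0$,

$$T(u-\epsilon w)<u-\epsilon w,\qquad T(u+\epsilon w)>u+\epsilon w. \tag{16}$$

By eq. (7), $u$ is neither $u^-$ nor $u^+$. The two extreme fixed points are thus stable in every model. Alignment passes to smaller fixed points, which proves (i).

For (ii), let $u\ne u^-$ be aligned. As in Thm. 1, $\delta=u^--u$ is negative in every coordinate. So are its centered coordinates $a$, taken about $u$. Because $u^-$ is a fixed point, eq. (9) holds with $a^{\rm new}=a$ and $\eta=0$. On edges leaving a node of degree two, this gives $a_{sr}=(Ba)_{sr}$. On edges leaving a branch node, eq. (11) gives $a_{sr}>(Ba)_{sr}$. Thus $|a|\le B|a|$, strictly in some coordinate. Pairing with the left Perron vector yields $\rho(B)>1$. Moreover $h_s^-<h_s\le0$ on $V_3$, so eq. (14) gives $Z_\beta(\tau)<Z_\beta(\tau^-)$.

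For (iii), let $u$ be the aligned fixed point. After one update, every trajectory dominates the initialization from below. It therefore suffices to bound the trajectory above by a sequence converging to $u^-$. This is immediate if $u=u^-$. Otherwise $u$ is unstable, and we choose $\epsilon$ in eq. (16) so that $u-\epsilon w$ lies above the initialization. The iterates of $u-\epsilon w$ decrease to an aligned fixed point $u'<u-\epsilon w$. If $u'$ were unstable, eq. (16) would supply a vector $y$ with $u'<y\le u-\epsilon w$ and $T(y)>y$. The iterates would then remain above $y$, a contradiction. Hence $u'=u^-$ by (ii).

For (iv), $u^+$ is aligned and stable, so it equals $u^-$. The trajectories from below and from above squeeze all others. $\square$

Theorem 3 has a direct use in parameter estimation. Substituting empirical marginals $\hat\tau$ in eq. (4) gives a model with $\hat\tau$ as a fixed point, but BP need not return that fixed point [9]. Suppose that the tables are positive, that neighboring variables are positively correlated, and that each variable is active at most half the time. Then BP started from below returns $\hat\tau$ *if and only if* $\rho(B)\le1$, where $B$ is computed directly from the data.

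### 4.3 Exact Marginals on Trees and Random Covers

We next give two results whose hypotheses and conclusions concern the true distribution. On an infinite graph, the *plus state* is the Gibbs measure obtained by fixing distant variables to one.

**Theorem 4.** *Consider the model (1) on an infinite tree of bounded degree, with arbitrary fields. If the plus state satisfies $\sup_s\mathbb P(X_s=1)<\frac12$, then the Gibbs measure is unique.*

*Proof.* The fixed points $u^\pm$, eq. (7), and Prop. 1 remain valid on any locally finite graph. On a tree, BP from above or below computes exact marginals under receding constant boundary conditions. Hence $\tau^\pm$ are the marginals of the plus and minus states. Every Gibbs measure lies stochastically between these two states, so equality of their single–node marginals implies uniqueness [3].

Let $\Delta\ge2$ bound the degrees, and suppose that $\tau_s^+\le\frac12-\epsilon$ for all $s$. Center at $u^+$, so that $-h_s\ge2\epsilon$. Let $b\ge0$ be the negative of the centered coordinates of $u^-$. Equations (9) and (11) give $b\le Bb$. Equation (8) gives $b_{ts}\le1/(1-\tau_s^+)\le2$.

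We now reflect this perturbation upward. Put $c=2\epsilon/\Delta$. By convexity $A_s(c)\ge2c$, so there are $\delta_{ts}\in[0,c]$ with $A_s(\delta_{ts})=cb_{ts}$. Their sum at each node is at most $2\epsilon\le-h_s$. By eqs. (9) and (11), the centered coordinates of $T(u^++\delta)$ are at least $cBb\ge cb$. Thus $T(u^++\delta)\ge u^++\delta$, and eq. (7) forces $\delta=0$. Hence $b=0$ and $u^-=u^+$. $\square$

Return now to a finite graph $G$. A random $M$–cover $G_M$ has $M$ copies of each node, joined along each edge by an independent uniform matching, with potentials inherited from $G$. Every such cover satisfies $Z(G_M)\ge(Z_\beta^*)^M$ [10], while $\limsup_M(\mathbb E\,Z(G_M))^{1/M}=Z_\beta^*$ [12]. By Markov's inequality, $M^{-1}\log Z(G_M)$ converges in probability to

$$P(\theta):=\log Z_\beta^*.$$

We regard $P$ as a convex function of the fields, with the couplings fixed. Where it exists, $\partial P/\partial\theta_s$ is the limiting exact mean spin over the copies of $s$. The hypothesis below thus says that the limiting exact marginals are at most $\frac12$.

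**Theorem 5.** *Let $U\subseteq\mathbb R^V$ be an open set on which $P$ is non–increasing in each field. Then $P$ is real analytic on $U$, and satisfies the GHS inequality*

$$\frac{\partial^3P}{\partial\theta_r\,\partial\theta_s\,\partial\theta_t}\ge0\qquad\text{for all }r,s,t\in V.$$

*Proof.* Any Bethe maximizer $\tau$ at $\theta\in U$ satisfies $P(\theta+\eta)\ge P(\theta)+\sum_s\eta_s(2\tau_s-1)$. Hence $\tau_s\le\frac12$ at every node. By Thm. 3, the maximizer is unique and equals $\tau^-$. As the unique maximizer of a continuous function on a compact set, it varies continuously on $U$. So do its messages, by eq. (3).

Center at $u^-(\theta)$, and raise every field by a small $\epsilon>0$, staying in $U$. The least fixed point moves by some $\delta\ge0$. Its marginals remain at most $\frac12$, so $\epsilon+\sum_t\delta_{ts}\le-h_s$. Equations (9) and (11) give

$$a_{sr}\ge(Ba)_{sr}+\beta_{sr}v_sA_s(\epsilon)>(Ba)_{sr}.$$

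Since $a\ge0$, pairing with the left Perron vector shows that $\rho(B)<1$. The implicit function theorem now makes $u^-$ analytic in the fields. By eq. (6), $P$ is analytic, and the first inequality of the proof gives $\partial P/\partial\theta_s=2\tau_s-1$.

For the third derivatives, let $\gamma_s=1-2\tau_s\ge0$, so that $A_s(y)=2y+2\gamma_sy^2+O(y^3)$. Up to third–order terms, for any set of neighbors $t$,

$$A_s\Big(\eta_s+\sum_t\delta_{ts}\Big)=2\eta_s+\sum_ta_{ts}+\frac{\gamma_s}2\Big[\Big(2\eta_s+\sum_ta_{ts}\Big)^2-\sum_ta_{ts}^2\Big]. \tag{17}$$

This polynomial in $(\eta,a)$ has non–negative coefficients. Insert it in the fixed point form of eq. (9), and solve order by order using $(I-B)^{-1}\ge0$. The linear and quadratic Taylor coefficients of $a(\eta)$ are then non–negative. Applying eq. (17) once more, the same holds for

$$\tau_s(\theta+\eta)=\tau_s+v_sA_s\Big(\eta_s+\sum_{t\in\Gamma(s)}\delta_{ts}\Big).\qquad\square$$

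The classical results [4, 7] give these conclusions when all fields are negative. Theorem 5 places no condition on the signs of the fields.

### 4.4 Examples and Limits of the Results

**Mixed fields with several fixed points.** Take a $d$–regular graph with equal couplings $J$, where $(d-1)\tanh J>1$. At zero field, $u^\pm$ are distinct mirror images. Strict concavity of the scalar recursion gives $\rho(B)<1$ at both. Under fields $\epsilon\eta$ they therefore move smoothly, and

$$\tau^-+\tau^+=\mathbf 1+\epsilon\,\chi\eta+O(\epsilon^2)$$

for a matrix $\chi$ with positive entries. The open cone $\chi\eta<0$ contains vectors of mixed sign. In each of its directions, Thm. 2 certifies $\tau^-$ for small $\epsilon>0$. If instead $\chi\eta>0$, then $\tau^-$ is still aligned and stable, but Thm. 1 shows that $\tau^+$ is better. Alignment alone thus does not imply global optimality.

**The threshold ½ is sharp.** In the same model at zero field, let $(d-1)\tanh J$ decrease to one. Both stable fixed points $\tau^\pm$ approach $\frac12$. Theorems 3 and 4 therefore fail for any larger threshold.

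**Other patterns of bias do not give uniqueness.** On $K_{6,6}$, take couplings $J$, with fields $-6J$ on one side and $6J$ on the other. Every fixed point has marginals below $\frac12$ on the first side and above $\frac12$ on the second. One fixed point has cavity fields $y$ and $-y$ on the two sides, where $R=e^{2(y+J)}$ solves

$$R=\Big(\frac{1+e^{-4J}R}{1+R}\Big)^5.$$

As $J\to\infty$, $R$ tends to the positive root $R_0$ of $R(1+R)^5=1$, and $\rho(B)\to5R_0/(1+R_0)$. Since $R_0>\frac14$, this fixed point is unstable for large $J$. The stable fixed points $u^-$ and $u^+$ are then distinct, although they favor the same label at every node.

## 5 Discussion

The hypothesis that makes the loop series of [11] non–negative also selects a single stable fixed point, and restores much of the theory known for fields of one sign. The reason is that, after reparameterization, BP is nonlinear only at branch nodes, where the direction of its curvature is set by the marginals.

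Our results are limited to pairwise interactions. They also leave open the exact analogue on general graphs: does the GHS inequality hold for every finite attractive pairwise model whose true marginals are all at most $\frac12$? Theorem 5 establishes this only in the limit of large random covers.

## References

[1] M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009, 2006.

[2] A. Dembo and A. Montanari. Ising models on locally tree–like graphs. *Ann. Appl. Probab.*, 20(2):565–592, 2010.

[3] H.-O. Georgii, O. Häggström, and C. Maes. The random geometry of equilibrium phases. In *Phase Transitions and Critical Phenomena*, volume 18. Academic Press, 2001.

[4] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11:790–795, 1970.

[5] F. Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *NeurIPS*, 2019.

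[6] M. Kotani and T. Sunada. Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo*, 7:7–25, 2000.

[7] T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions. II. *Physical Review*, 87:410–419, 1952.

[8] J. M. Mooij and H. J. Kappen. Sufficient conditions for convergence of the sum–product algorithm. *IEEE Trans. IT*, 53(12):4422–4437, 2007.

[9] X. Pitkow, Y. Ahmadian, and K. D. Miller. Learning unbelievable probabilities. In *NIPS*, 2011.

[10] N. Ruozzi. The Bethe partition function of log–supermodular graphical models. In *NIPS*, 2012.

[11] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *NIPS*, 2007.

[12] P. O. Vontobel. Counting in graph covers: A combinatorial characterization of the Bethe entropy function. *IEEE Trans. IT*, 59(9):6018–6048, 2013.

[13] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky. Tree–based reparameterization framework for analysis of sum–product and related algorithms. *IEEE Trans. IT*, 49(5):1120–1146, 2003.

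[14] Y. Watanabe. Binary belief propagation fixed points: Finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

[15] Y. Watanabe and K. Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605, 2011.

[16] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. *IEEE Trans. IT*, 51(7):2282–2312, 2005.

[17] M. Welling and Y. W. Teh. Belief optimization for binary networks: A stable alternative to loopy belief propagation. In *UAI*, 2001.

## Appendix: A Maximum Principle for Pseudo–Marginals

We show that condition (ii) of Thm. 2 implies condition (i). Following Welling and Teh [17], we eliminate the messages in favor of single–node quantities.

Given any $h\in\mathbb R^V$, the two equations

$$u_{ts}=f_{st}(h_t-u_{st}),\qquad u_{st}=f_{st}(h_s-u_{ts})$$

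have a unique solution on each edge, because $f_{st}$ is a contraction. This solution is smooth, bounded, and odd in $h$. Let $p,q\in(0,1)$ be the derivatives of $f_{st}$ in the first and second equations. Then

$$du_{ts}=\frac{p\,dh_t-pq\,dh_s}{1-pq}.$$

Hence $\Phi_s(h):=h_s-\sum_tu_{ts}(h)$ is odd, increases in $h_s$ with slope at least one, and strictly decreases in each neighboring $h_t$. BP fixed points correspond exactly to solutions of $\Phi(h)=\theta$. In particular, $\theta_s>0$ if $h_s=0$ and all neighboring $h_t<0$, as claimed in Sec. 2.2.

We first show that $\Phi(g)\ge\theta$ implies $h^-\le g$. Let $Q(h)_s$ be the value of the $s$-th coordinate that solves $\Phi_s=\theta_s$, with the other coordinates held at $h$. The map $Q$ is continuous, bounded, and order preserving, and $Q(g)\le g$. Its iterates from $g$ thus decrease to a solution of $\Phi(h)=\theta$, which lies above $h^-$.

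Now assume (ii), and take $g=\min(h^-,-h^+)$. If $g_s=h_s^-$, then $g\le h^-$ gives

$$\Phi_s(g)\ge\Phi_s(h^-)=\theta_s.$$

Otherwise $g_s=-h_s^+$ and $h_s^-+h_s^+>0$, so (ii) forces $\theta_s\le0$. In that case

$$\Phi_s(g)\ge\Phi_s(-h^+)=-\theta_s\ge\theta_s.$$

Thus $\Phi(g)\ge\theta$, and so $h^-\le g\le-h^+$. Equivalently, $\tau_s^-+\tau_s^+\le1$ at every node. $\square$
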